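# A short proof of the finite-sample bound for entropy rate estimation of Markov chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kamath and Verdú bounded the error in estimating the entropy rate of a Markov chain from one sample path, in terms of the alphabet size and a relaxation time. We give a short, self-contained proof of their theorem. It rests on the fact that the expected number of visits to a state is largest when the chain starts there. The proof needs no mixing time, coupling, burn-in or exponential concentration inequality, and it treats reversible and non-reversible chains together. It also shows that a bound on the ordinary relaxation time suffices without reversibility, which answers one of their questions.**

## I. Introduction

The *entropy rate* of an irreducible aperiodic Markov chain on $K$ states, with transition matrix $\boldsymbol P$ and stationary distribution $\boldsymbol\pi$, is

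$$H(\boldsymbol P)=\sum_{i=1}^K\pi_i\sum_{j=1}^K P_{ij}\log\frac1{P_{ij}}, \tag{1}$$

where logarithms are natural. Kamath and Verdú [1, Thm. 1] showed how accurately (1) can be estimated from a path of fixed length when $\boldsymbol P$ is unknown. Their bound holds for every initial distribution, however small the stationary probabilities are. It involves the relaxation time for reversible chains and the pseudo relaxation time for general chains.

The proof in [1] first treats a stationary chain, bounding the bias and the variance of two empirical entropies. It then discards an initial segment of the path and applies a coupling. The argument imports Paulin's spectral variance bounds and his bounded differences inequality, which comes from Marton couplings [2]. It also imports Jerison's two bounds on the mixing time, which come from strong stationary duality and from Schur functions [3].

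The closest later work is by Han, Jiao, Lee, Weissman, Wu and Yu [4]. For stationary reversible chains that do not mix too slowly, they remove the relaxation time from the leading error term, using a simulation of the chain by independent samples together with concentration inequalities. For all stationary chains, they bound the bias by universal compression, at the cost of a logarithmic factor. These results do not contain the theorem of [1].

Here we derive that theorem from one elementary lemma on the mean and variance of a sum along the path. The plug-in estimate, suitably scaled, is the negative log-likelihood of the observed transitions minus a relative entropy. We apply the lemma to each of these terms and finish with the inequalities of Markov and Chebyshev. No result of [1]–[4] is used.

Section II fixes notation. Section III states the lemma and describes its antecedents. Section IV states the estimation bound and recovers the theorem of [1], and Section V discusses what remains. The proofs are in the appendices.

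## II. Markov chain preliminaries

Throughout, $\{X_t\}_{t\ge1}$ is an irreducible aperiodic Markov chain on $\mathcal X=\{1,\dots,K\}$, $K\ge2$, with transition matrix $\boldsymbol P$. A subscript $\boldsymbol q$ on an expectation or a variance means that $X_1\sim\boldsymbol q$. Distributions are row vectors and functions on $\mathcal X$ are column vectors.

List the complex eigenvalues of $\boldsymbol P$, with algebraic multiplicity, as $1=\lambda_1,\lambda_2,\dots,\lambda_K$. The *relaxation time* is

$$t_{\rm rel}:=\frac1{1-\max_{k\ge2}|\lambda_k|}\in[1,\infty), \tag{2}$$

and we abbreviate

$$\tau:=K\,t_{\rm rel}. \tag{3}$$

The remaining definitions are needed only for the comparison with [1]. Let $\boldsymbol P^*$ be the time reversal, $P^*_{ij}=\pi_jP_{ji}/\pi_i$. It is the adjoint of $\boldsymbol P$ for the inner product $\langle u,v\rangle=\sum_i\pi_iu_i\bar v_i$. Hence $(\boldsymbol P^*)^r\boldsymbol P^r$ is stochastic, self-adjoint and positive semidefinite. Write $1-\gamma_r$ for its second largest eigenvalue, counted with multiplicity. The *pseudo relaxation time* [1], [2] is

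$$t_{\rm ps}:=\Big(\max_{r\ge1}\frac{\gamma_r}{r}\Big)^{-1}\ge1. \tag{4}$$

Among irreducible aperiodic chains with at most $K$ states, $\mathcal M_{\rm rev}(K,T_{\rm rel})$ consists of those with $\boldsymbol P^*=\boldsymbol P$ and $t_{\rm rel}\le T_{\rm rel}$, and $\mathcal M(K,T_{\rm ps})$ consists of those with $t_{\rm ps}\le T_{\rm ps}$.

## III. Sums along a sample path

The relaxation time enters the analysis through the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $f:\mathcal X^2\to[0,\infty)$ satisfy $\sum_jP_{ij}f(i,j)\le b$ for every $i$. Put $Y_t=f(X_t,X_{t+1})$ and $S_m=Y_1+\dots+Y_m$. For every $m\ge1$ and all distributions $\boldsymbol q,\boldsymbol q'$,*

$$\big|\mathbb E_{\boldsymbol q}[S_m]-\mathbb E_{\boldsymbol q'}[S_m]\big|\le\tau b, \tag{5}$$

$$\operatorname{Var}_{\boldsymbol q}(S_m)\le\sum_{t=1}^m\mathbb E_{\boldsymbol q}[Y_t^2]+2\tau b\,\mathbb E_{\boldsymbol q}[S_m]. \tag{6}$$

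Inequality (5) is a finite-horizon version of known facts about Kemeny's constant $\sum_{k\ge2}(1-\lambda_k)^{-1}$. Seneta [5] showed that this constant bounds the ergodicity coefficient of the group inverse of $\boldsymbol I-\boldsymbol P$. Bini, Hunter, Latouche, Meini and Taylor [6] interpreted it as the expected number of visits to $j$ that are lost by not starting at $j$, summed over $j$. Our proof of (5) uses their interpretation.

Related quantities have been used to prove concentration, by Choi and Li [7] for diffusions and by Moulos [8] for finite chains. Skórski [9] uses differences of expected visit counts in learning finite-memory sources. The useful feature of (6) is the product $b\,\mathbb E_{\boldsymbol q}[S_m]$, which makes the bound effective even when $S_m$ counts a very rare transition.

## IV. Entropy rate estimation

Given $X_1,\dots,X_n$, let $N_{ij}$ be the number of times $t\le n-1$ with $(X_t,X_{t+1})=(i,j)$, and let $N_i=\sum_jN_{ij}$. The plug-in estimate is

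$$\hat H:=\frac1{n-1}\sum_{i,j}N_{ij}\log\frac{N_i}{N_{ij}}. \tag{7}$$

Terms with $N_{ij}=0$ are zero, and we set $\hat H=0$ if $n=1$. Like $H(\boldsymbol P)$, the estimate is a conditional entropy and lies in $[0,\log K]$. The next theorem is proved in Appendix B.

**Theorem 1.** *For every irreducible aperiodic chain on $K$ states, every initial distribution, every $n\ge2$ and every $0<\epsilon<1$, with probability at least $1-\epsilon$,*

$$|\hat H-H(\boldsymbol P)|\le\frac{7K^2t_{\rm rel}}{(n-1)\epsilon}+\sqrt{\frac{8Kt_{\rm rel}\log^2K}{(n-1)\epsilon}}. \tag{8}$$

Appendix C weakens (8) to the form used in [1].

**Corollary 1** (cf. [1, Thm. 1])**.** *Fix any $C_2,C_4\ge0$, any $0<\epsilon<1$ and any initial distribution. If $\boldsymbol P\in\mathcal M_{\rm rev}(K,T_{\rm rel})$ and $n'=\max\{n-C_2KT_{\rm rel}\log\epsilon^{-1},0\}$, then with probability at least $1-\epsilon$,*

$$|\hat H-H(\boldsymbol P)|\le\frac{16K^2T_{\rm rel}}{n'\epsilon}+\sqrt{\frac{16KT_{\rm rel}\log^2n'}{n'\epsilon}}. \tag{9}$$

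*If $\boldsymbol P\in\mathcal M(K,T_{\rm ps})$ and $n''=\max\{n-C_4KT_{\rm ps}\log T_{\rm ps}\log\epsilon^{-1},0\}$, then with probability at least $1-\epsilon$,*

$$|\hat H-H(\boldsymbol P)|\le\frac{32K^2T_{\rm ps}}{n''\epsilon}+\sqrt{\frac{32KT_{\rm ps}\log^2n''}{n''\epsilon}}. \tag{10}$$

*A bound with a zero denominator is read as $+\infty$.*

*Remark 1.* Inequality (9) is [1, (29)] with $C_1=16$. Inequality (10) is [1, (30)] without a factor $\log T_{\rm ps}$ under the root. It gives the printed form with $C_3=47$ for $T_{\rm ps}\ge2$, and with $C_3=32\max\{1,1/\log T_0\}$ for $T_{\rm ps}\ge T_0>1$.

The factor $\log T_{\rm ps}$ in [1] has to be understood as bounded away from zero. Read literally at $T_{\rm ps}=1$, it would promise error $O(1/n)$ with probability $3/4$ for i.i.d. bits. No estimate achieves this: the Bernoulli parameters $\frac14$ and $\frac14+\frac1{8\sqrt n}$ have entropies differing by order $n^{-1/2}$, while Pinsker's inequality puts the laws of $n$ samples within total variation distance $1/4$.

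*Remark 2.* The second open question in [1, Sec. VI] asks whether the relaxation time can replace the pseudo relaxation time for non-reversible chains. Theorem 1 shows that it can.

*Remark 3.* Since $\log^2K\le K$, a path of length $O(K^2t_{\rm rel})$ suffices for any fixed accuracy and confidence, without the restriction on the relaxation time in [1, Remark 1]. No observations are discarded, so computing the estimate requires neither $\epsilon$ nor a bound on $t_{\rm rel}$.

## V. Discussion

Two ingredients of Appendix B are borrowed. The comparison of the plug-in estimate with the log-likelihood is classical, and it is the starting point of the bias bound in [4, Thm. 2]. Bounding a relative entropy by a chi-squared sum is the method used for the bias in [1] and, for independent samples, in [10].

The simplification comes from how these are combined. First, the relative entropy term is nonnegative, so its expectation alone controls it. The only variances needed are then those of sums along the path, and the bounded differences inequality drops out. Second, we compare the transition counts with their means under the actual initial distribution, so no reduction to a stationary chain is needed. Third, the dependence in such sums is controlled by the trace of $\sum_t\boldsymbol P^t$. The eigenvalues determine this trace whether or not the chain is reversible, and this replaces both mixing time bounds.

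We do not claim that (8) is minimax optimal. In the regime studied in [4], the plug-in error is of order $K^2/n$, and a different estimator gains a further factor of $\log K$. It would be interesting to have equally short proofs of those bounds for non-reversible chains with an arbitrary start. The results of [1] on the Rényi entropy rate are separate and are not treated here.

## References

[1] S. Kamath and S. Verdú, "Estimation of entropy rate and Rényi entropy rate for Markov chains", in *Proc. IEEE Int. Symp. Information Theory*, 2016.

[2] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods", *Electron. J. Probab.*, vol. 20, 2015; arXiv:1212.2015.

[3] D. Jerison, "General mixing time bounds for finite Markov chains via the absolute spectral gap", arXiv:1310.8021, 2013.

[4] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu, "Entropy rate estimation for Markov chains with large state space", in *Advances in Neural Information Processing Systems*, 2018; arXiv:1802.07889.

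[5] E. Seneta, "Sensitivity of finite Markov chains under perturbation", *Statist. Probab. Lett.*, vol. 17, pp. 163–168, 1993.

[6] D. Bini, J. J. Hunter, G. Latouche, B. Meini, and P. Taylor, "Why is Kemeny's constant a constant?", *J. Appl. Probab.*, vol. 55, 2018; arXiv:1711.03313.

[7] M. C. H. Choi and E. Li, "A Hoeffding's inequality for uniformly ergodic diffusion process", arXiv:1903.10125, 2019.

[8] V. Moulos, "A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits", arXiv:2001.01199, 2020.

[9] M. Skórski, "Learning finite-memory binary sources", arXiv:2610.40845, 2026.

[10] L. Paninski, "Estimation of entropy and mutual information", *Neural Computation*, vol. 15, no. 6, pp. 1191–1253, 2003.

## Appendix A: Proof of Lemma 1

*Proof:* Let $\boldsymbol G=\boldsymbol I+\boldsymbol P+\dots+\boldsymbol P^{m-1}$, so that $G_{ij}$ is the expected number of visits to $j$ at times $1,\dots,m$ given $X_1=i$. Then

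$$G_{ij}\le G_{jj},$$

because from its first visit to $j$ onward the chain is a chain started at $j$, observed for at most $m$ time instants. Each row of $\boldsymbol G$ sums to $m$, so for every $i$,

$$\sum_j(G_{jj}-G_{ij})=\operatorname{Trace}(\boldsymbol G)-m=\sum_{k=2}^K\sum_{t=0}^{m-1}\lambda_k^t\le\sum_{k=2}^K\frac1{1-|\lambda_k|}\le\tau. \tag{11}$$

Put $g_i=\sum_jP_{ij}f(i,j)\in[0,b]$ and $c=\sum_jG_{jj}g_j$. By (11),

$$c-(\boldsymbol Gg)_i=\sum_j(G_{jj}-G_{ij})\,g_j\in[0,\tau b]. \tag{12}$$

Hence $\mathbb E_{\boldsymbol q}[S_m]=\boldsymbol q\boldsymbol Gg$ lies in $[c-\tau b,\,c]$ for every $\boldsymbol q$, which proves (5).

Now fix $\boldsymbol q$, and for $t<m$ let $R_t=Y_{t+1}+\dots+Y_m$. Both $\mathbb E[R_t\mid X_{t+1}]$ and $\mathbb E[R_t]$ are expectations of $S_{m-t}$ under some initial distribution, so by (5) they differ by at most $\tau b$. The Markov property and $Y_t\ge0$ give

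$$\operatorname{Cov}(Y_t,R_t)=\mathbb E\Big[Y_t\big(\mathbb E[R_t\mid X_{t+1}]-\mathbb E[R_t]\big)\Big]\le\tau b\,\mathbb E[Y_t]. \tag{13}$$

Substituting (13) in $\operatorname{Var}(S_m)=\sum_{t\le m}\operatorname{Var}(Y_t)+2\sum_{t<m}\operatorname{Cov}(Y_t,R_t)$ proves (6). ■

## Appendix B: Proof of Theorem 1

*Proof:* Let $m=n-1$, and take expectations under the given initial distribution. Put $\nu_i=\mathbb E[N_i]$ and $\nu_{ij}=\mathbb E[N_{ij}]=\nu_iP_{ij}$. Counts with mean zero vanish almost surely and are omitted from all sums. By (7),

$$m\hat H=S-L,\qquad S:=\sum_{t=1}^m\log\frac1{P_{X_tX_{t+1}}},\qquad L:=\sum_{i,j}N_{ij}\log\frac{N_{ij}}{N_iP_{ij}}. \tag{14}$$

We first bound $L$. We have

$$0\le L\le L+\sum_iN_i\log\frac{N_i}{\nu_i}=\sum_{i,j}N_{ij}\log\frac{N_{ij}}{\nu_{ij}}\le\sum_{i,j}\Big(\frac{N_{ij}^2}{\nu_{ij}}-N_{ij}\Big). \tag{15}$$

The first two inequalities are the nonnegativity of relative entropy, since $\sum_jN_{ij}=N_i$ and $\sum_iN_i=\sum_i\nu_i=m$. The last is $\log u\le u-1$.

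Apply (6) with $f$ the indicator of the pair $(i,j)$ and $b=P_{ij}$. This gives $\operatorname{Var}(N_{ij})\le(1+2\tau P_{ij})\nu_{ij}$. Taking expectations in (15),

$$\mathbb E[L]\le\sum_{i,j}\frac{\operatorname{Var}(N_{ij})}{\nu_{ij}}\le K^2+2K\tau\le3K\tau. \tag{16}$$

To bound $S$, apply Lemma 1 with $f(i,j)=\log(1/P_{ij})$, setting $f(i,j)=0$ when $P_{ij}=0$. Each row of $\boldsymbol P$ has entropy at most $b=\log K$, so $\mathbb E[S]\le m\log K$. Since $u\log^2u\le4/e^2<2\log^22$ on $(0,1]$, we also have $\mathbb E[Y_t^2]\le2K\log^2K$. Finally, $\mathbb E_{\boldsymbol\pi}[S]=mH(\boldsymbol P)$. Thus (5) and (6) give

$$\big|\mathbb E[S]-mH(\boldsymbol P)\big|\le\tau\log K\le K\tau,\qquad\operatorname{Var}(S)\le4m\tau\log^2K. \tag{17}$$

By the inequalities of Markov and Chebyshev, each of the bounds

$$L\le\frac{6K\tau}\epsilon,\qquad|S-\mathbb E[S]|\le\sqrt{\frac{8m\tau\log^2K}\epsilon} \tag{18}$$

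fails with probability at most $\epsilon/2$. When both hold, (14) and (17) yield

$$m\,|\hat H-H(\boldsymbol P)|\le\frac{6K\tau}{\epsilon}+K\tau+\sqrt{\frac{8m\tau\log^2K}\epsilon},$$

which implies (8). ■

## Appendix C: Proof of Corollary 1

*Proof:* Suppose the chain has at most $K$ states and $t_{\rm rel}\le T$, and let $0<x\le n$. A one-state chain has zero error and can be ignored. We claim that with probability at least $1-\epsilon$,

$$|\hat H-H(\boldsymbol P)|\le\frac{16K^2T}{x\epsilon}+\sqrt{\frac{16KT\log^2x}{x\epsilon}}. \tag{19}$$

If $x\le K$, the first term exceeds $\log K$, so (19) always holds. If $x>K$, then $\log K\le\log x$ and $n-1\ge x/2$. In that case (19) follows from (8), whose right side increases with the alphabet size and the relaxation time.

Taking $T=T_{\rm rel}$ and $x=n'$ gives (9). Taking $T=2T_{\rm ps}$ and $x=n''$ gives (10), provided that $t_{\rm rel}\le2t_{\rm ps}$. This comparison is [1, (21)], and we include its proof.

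Choose $k\ge2$ with $|\lambda_k|$ maximal, and let $\boldsymbol Pv=\lambda_kv$ with $\langle v,v\rangle=1$. Since $\boldsymbol\pi v=\boldsymbol\pi\boldsymbol Pv=\lambda_k\boldsymbol\pi v$ and $\lambda_k\ne1$, the vector $v$ is orthogonal to the constants. Therefore, for every $r\ge1$,

$$|\lambda_k|^{2r}=\big\langle(\boldsymbol P^*)^r\boldsymbol P^rv,\,v\big\rangle\le1-\gamma_r. \tag{20}$$

It follows that $\gamma_r\le1-|\lambda_k|^{2r}\le2r(1-|\lambda_k|)=2r/t_{\rm rel}$. By (4), $t_{\rm rel}\le2t_{\rm ps}$. ■
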